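\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\seeA}{\noindent\textbf{Proof.} In Appendix A.\done}
\title{\Large\bf A Short Proof of the Wealth Threshold\\ Under a Risk Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the problem of an investor with power utility of consumption
and wealth whose dollar position in a stock must lie in a fixed interval $[0,L]$.
Tian and Zhu showed that the upper bound binds exactly above one wealth level,
assuming that the value function is smooth and meets three further conditions.
We give a short calculus proof, by showing that the absolute risk aversion of the
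value function is strictly decreasing. The three conditions are not needed, and
smoothness is proved directly. We assume only the model itself: a lognormal stock
with a positive risk premium, zero interest, and a positive discount rate above
Merton's bound.
\end{abstract}

\section{Introduction}

A retiree has no wage with which to make up for a loss in the stock market, and may
therefore wish to limit the number of dollars at risk. Tian and Zhu (2020) model
this wish by a \emph{risk capacity constraint}, which keeps the stock position in
$[0,L]$. Their investor has power utility, with weight $\alpha$ on consumption and
weight $\beta$ on wealth. Their main theorem (Proposition 3, specialized in their
Propositions 4 and 6) says that the constraint binds exactly when wealth exceeds a
threshold $W^*$. Their explicit solutions and applications rest on it.

That theorem has four hypotheses. The value function $V$ is $C^2$, the constraint is
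slack near zero wealth, $V'$ has the order of marginal utility, and a certain
expression in $V'$ changes sign at most once. The proof differentiates the
Hamilton--Jacobi--Bellman (HJB) equation twice in each of the two regions, derives
two elliptic equations for $\mu V'+\sigma^2LV''$, and applies a comparison principle
to each. Further lemmas verify the last three hypotheses when $\alpha\beta=0$.
Smoothness is quoted from Zariphopoulou (1994) when $\beta=0$, and is reduced to a
nonlinear equation when $\alpha=0$.

This paper proves the theorem for all weights, without the four hypotheses. We keep
only the standing assumptions of Section 2: power utility, zero interest, a positive
risk premium, and a positive discount rate above Merton's bound.

First, we do not separate the two regions. The HJB equation says that a first-order
expression in $V$ is a decreasing $C^1$ function of the absolute risk aversion
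$a=-V''/V'$. If $a$ rose on some interval, one more derivative, compared at the two
ends of that interval, would give a contradiction. So $a$ decreases, and it passes
only once through the level at which the constraint starts to bind. This argument
(Lemma \ref{lem:key}) takes half a page. Together with textbook facts about $V$, it
proves the theorem in its original form.

Second, the same form of the equation shows that $V$ is smooth, with no use of
elliptic regularity or duality.

Third, the same lemma shows that smooth fit determines the solution when
$\alpha\beta=0$. We thereby recover the explicit solutions of Tian and Zhu (2020),
without the side conditions in their verification statement.

The closest later work is Tian and Zhu (2022). They prove smoothness for a class of
nonnegative utilities, using uniform ellipticity in one region and a Legendre
transform in the other. Their threshold theorem retains the two elliptic equations
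and the sign-change hypothesis. They also allow positive interest and utilities
other than powers, which we do not treat.

The property that we prove is familiar when there is no cap. Arrow (1965) linked
decreasing absolute risk aversion to a stock position that rises with wealth.
Borell (2007), Xia (2011), Bian, Miao and Zheng (2011), and K\"allblad and
Zariphopoulou (2017) show that the value function inherits this property in
terminal wealth problems. The last of these papers traces the idea of an equation
for the risk tolerance $1/a$ to Fischer Black. Our contribution is an argument that
passes through the free boundary and allows both consumption and wealth in the
utility.

Section 2 sets up the model, and Section 3 states the main theorem. Sections 4 and 5
solve the cases $\beta=0$ and $\alpha=0$. Section 6 returns to the retiree, and
Section 7 concludes. The proofs are in Appendix A, and the textbook facts are
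stated and proved in Appendix B.

\section{The Portfolio Choice Problem}

This section recalls the model of Tian and Zhu (2020) and rewrites its HJB equation.

\subsection{Market and constraint}

There is a bond with zero interest and a stock with $dS_t=S_t(\mu\,dt+\sigma\,dZ_t)$,
where $\mu,\sigma>0$ and the Brownian motion $Z$ generates the filtration. Fix a
capacity $L>0$. A policy is a progressively measurable pair $(c_t,X_t)$, consisting
of a locally integrable consumption rate $c_t\ge0$ and a dollar position
$X_t\in[0,L]$. It is admissible for initial wealth $w>0$ if the solution of
\[
dW_t=X_t(\mu\,dt+\sigma\,dZ_t)-c_t\,dt,\qquad W_0=w,
\]
stays nonnegative.

\subsection{Investor}

Let $u(w)=w^{1-R}/(1-R)$ with $R>0$, $R\ne1$, and let $\alpha,\beta\ge0$ with
$\alpha+\beta>0$. The value function is
\[
V(w)=\sup\ \E\int_0^\infty e^{-\delta t}\{\alpha u(c_t)+\beta u(W_t)\}\,dt,
\]
where the supremum is over admissible policies and a term with zero weight is
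omitted. Put
\[
\kappa=\frac{\mu^2}{2\sigma^2},\qquad \rho=\frac{(1-R)\kappa}{R},\qquad
\lambda=\frac{\delta-\rho}{R}.
\]

\noindent\emph{Assumption A.} The discount rate satisfies $\delta>0$ and Merton's
bound $\delta>\rho$.

All of these assumptions hold throughout the paper. We write $F\asymp u$ if $F/u$
lies between two positive constants for all large $w$. It is standard that $V$ is
concave and strictly increasing, with $V'(0+)=\infty$ and $V\asymp u$
(Lemma \ref{lem:std} in Appendix B).

\subsection{The equation for the value function}

The HJB equation is
\[
\delta V=\max_{0\le X\le L}\Big[\mu XV'+\tfrac12\sigma^2X^2V''\Big]+\psi(V')+\beta u,
\]
where, for $p>0$,
\[
\psi(p)=\sup_{c>0}\{\alpha u(c)-cp\}=\alpha^{1/R}\frac{R}{1-R}\,p^{1-1/R}.
\]
The function $\psi$ is convex and nonincreasing, with $\psi'(p)=-(\alpha/p)^{1/R}$.
Let $a_0=\mu/(\sigma^2L)$ and
\[
m(a)=\max_{0\le X\le L}\Big[\mu X-\tfrac12\sigma^2X^2a\Big]
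=\begin{cases}\mu L-\frac12\sigma^2L^2a,&a\le a_0,\\[2pt]
\kappa/a,&a\ge a_0.\end{cases}
\]
The two branches have the same value and slope at $a_0$. Hence \emph{$m$ is a $C^1$
bijection from $\mathbb R$ onto $(0,\infty)$ with $m'<0$.} For any $C^2$ function $F$
with $F'>0$, define
\[
a_F=-\frac{F''}{F'},\qquad M_F=\frac{\delta F-\beta u-\psi(F')}{F'}.
\]
We drop the subscript when the function is clear. After division by $V'$, the HJB
equation reads
\begin{equation}\label{hjb}
M=m(a).
\end{equation}

\begin{Prop}\label{pr:smooth}
The value function is $C^2$ on $(0,\infty)$ and satisfies \eqref{hjb}.
\end{Prop}
\seeA

If smoothness is assumed, as in the original threshold theorem, this proof can be
skipped: \eqref{hjb} is then the usual consequence of dynamic programming
(Lemma \ref{lem:std}(b) with $\varphi=V$).

\section{The Constrained Region}

The unconstrained and constrained regions are
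\[
{\cal U}=\Big\{w>0:-\frac{\mu}{\sigma^2}\frac{V'(w)}{V''(w)}\le L\Big\},\qquad
{\cal B}=\Big\{w>0:-\frac{\mu}{\sigma^2}\frac{V'(w)}{V''(w)}>L\Big\},
\]
with $-V'/V''=+\infty$ if $V''=0$. In other words, ${\cal U}=\{a_V\ge a_0\}$ and
${\cal B}=\{a_V<a_0\}$. The next statement is the main theorem.

\begin{Prop}\label{pr:main}
Under the assumptions of Section 2, $V$ is $C^3$ on $(0,\infty)$, and $a_V$
decreases strictly from $+\infty$ to $0$. Consequently, there is a unique
$W^*\in(0,\infty)$ with $a_V(W^*)=a_0$, and
\[
{\cal U}=(0,W^*],\qquad {\cal B}=(W^*,\infty).
\]
\end{Prop}
\seeA

Proposition \ref{pr:main} contains Propositions 3, 4 and 6 of Tian and Zhu (2020).
It shows that, on $[W^*,\infty)$, the value function solves
\begin{equation}\label{ode:K}
\delta K=\mu LK'+\tfrac12\sigma^2L^2K''+\psi(K')+\beta u .
\end{equation}
The next two sections determine $W^*$ in the cases that Tian and Zhu call
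Problem (A), where $(\alpha,\beta)=(1,0)$, and Problem (B), where
$(\alpha,\beta)=(0,1)$. The formulas are essentially theirs. These sections are
consequences of the main theorem and play no part in its proof.

\section{Solving Problem (A)}

Let $\omega=R(\kappa+\delta)/\kappa$, which exceeds both $1$ and $R$ by
Assumption A. For real $k$, put
\[
H(C)=\frac{C+kC^{\omega}}{\lambda},\qquad
J(C)=\frac1\lambda\Big\{\frac{C^{1-R}}{1-R}+\frac{k\omega}{\omega-R}C^{\omega-R}\Big\}.
\]

\begin{Prop}\label{pr:A}
In Problem (A), exactly one pair $(C^*,k)$ with $C^*>0$ has the following two
properties, where $b=H(C^*)$.
\begin{enumerate}
\item[(i)] $C^*H'(C^*)=\sigma^2RL/\mu$.
\item[(ii)] Equation \eqref{ode:K} has a solution $K\asymp u$ on $[b,\infty)$ with
$K'>0$, $K(b)=J(C^*)$ and $K'(b)=(C^*)^{-R}$.
\end{enumerate}
For this pair, $b=W^*$, $V(H(C))=J(C)$ for $0<C\le C^*$, and $V=K$ on $[W^*,\infty)$.
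\end{Prop}
\seeA

This is Proposition 5 of Tian and Zhu (2020). The parameter $C$ is the consumption
rate at wealth $H(C)$.

\section{Solving Problem (B)}

Here $\psi=0$, so \eqref{ode:K} is linear. Let $\gamma_1>0>\gamma_2$ be the roots of
$\frac12\sigma^2L^2\gamma^2+\mu L\gamma=\delta$, and put
\[
P(w)=\frac{2}{\sigma^2L^2(\gamma_1-\gamma_2)}
\Big\{\int_1^we^{\gamma_2(w-x)}u(x)\,dx+\int_w^\infty e^{\gamma_1(w-x)}u(x)\,dx\Big\}.
\]
Differentiation shows that $P$ solves \eqref{ode:K}, and l'H\^opital's rule gives
$P/u\to1/\delta$ at infinity. So the solutions with $K\asymp u$ are
$P+Ce^{\gamma_2w}$, $C\in\mathbb R$. Since $\mu+\sigma^2L\gamma_2\ne0$, for each $b>0$
exactly one of them satisfies $\mu K'(b)+\sigma^2LK''(b)=0$. Call it $K_b$.

\begin{Prop}\label{pr:B}
In Problem (B), there is exactly one $b>0$ such that $K_b'(b)>0$ and, with
$\bar g=K_b'(b)^{-1/R}$, the problem
\[
\frac\kappa R\,gG''=\big[\delta-\rho-(g/G)^R\big]G',\qquad
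G(0+)=0,\quad G(\bar g)=b,\quad \bar gG'(\bar g)=\frac{\sigma^2RL}{\mu}
\]
has a positive solution on $(0,\bar g]$. This number is $W^*$. Moreover,
$V=K_{W^*}$ on $[W^*,\infty)$, and
\[
\delta V(G(g))=u(G(g))+\frac\kappa R\,g^{1-R}G'(g),\qquad 0<g\le\bar g .
\]
\end{Prop}
\seeA

This is an unconditional form of Proposition 7 of Tian and Zhu (2020), and it does
not require $R<2$. When $R<2$, the lower limit $1$ in $P$ can be replaced by $0$,
which gives their expression for $K_b$ by incomplete Gamma functions. The proof
shows that value matching, and the inequalities needed for verification, follow
from the boundary conditions on $G$. Below $W^*$, they write the value as
$u(0)/\delta+\int_0^gx^{-R}G'(x)\,dx$. This agrees with our formula when $R<1$. When
$R>1$ both of its terms are infinite, and our formula takes its place.

\section{Application to the Retirement Portfolio}

Suppose that a retiree dies at an independent exponential time with intensity $\nu>0$,
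and leaves a bequest taxed at rate $\theta\in[0,1)$. Integrating out the time of
death gives the problem of Section 2 with $\alpha=1$ and $\beta=\nu(1-\theta)^{1-R}$,
where $\delta$ is the subjective discount rate plus $\nu$. Both weights are
positive. This is the case in which the earlier papers leave the sign-change
condition as a hypothesis.

\begin{Cor}\label{cor}
Under the assumptions of Section 2, the feedback policy
\[
X^*(w)=\min\Big\{\frac{\mu}{\sigma^2a_V(w)},\,L\Big\},\qquad
c^*(w)=\Big(\frac{\alpha}{V'(w)}\Big)^{1/R},
\]
with $X^*(0)=c^*(0)=0$, is optimal. The position $X^*$ increases strictly from $0$
to $L$ on $(0,W^*]$, and equals $L$ above $W^*$. The threshold $W^*$ is proportional
to $L$.
\end{Cor}
\seeA

Tian and Zhu (2020, Section 6) give intuitive and numerical support for the
monotonicity of $X^*$ in wealth and of $W^*$ in $L$. The corollary proves both.

\section{Conclusion}

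In the power utility model of Section 2, the wealth threshold exists because the
value function has decreasing absolute risk aversion. The proof of this property
uses only that the HJB equation makes $M$ a decreasing $C^1$ function of $a$, together
with concavity and the behavior of $V$ at zero and infinity. This is why the two
regions need no separate treatment.

\section*{Appendix A. Proofs}
\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}

\noindent\textbf{Proof of Proposition \ref{pr:smooth}.}
We solve the equation for the second derivative, as Strulovici and Szydlowski (2015)
do in the uniformly elliptic case. Here this requires $M$ to lie in the range of
$m$, which is Step 1.

Let $p>0$ be the right derivative of $V$. It is nonincreasing and right continuous.
Put $N=\delta V-\beta u-\psi(p)$. At almost every point $p$ is differentiable, and
there $V$ has a second-order Taylor expansion. Apply Lemma \ref{lem:std}(b) to the
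Taylor polynomial at such a point $w$, plus or minus $\varepsilon(x-w)^2$, and let
$\varepsilon\to0$. This gives
\begin{equation}\label{ae}
N=p\,m(-p'/p)>0\quad\text{almost everywhere.}
\end{equation}
By right continuity, $N\ge0$ everywhere.

\textbf{Step 1.} \emph{$N>0$ everywhere.} Suppose that $N(w)=0$. If $\alpha=0$, then
$\varphi=\beta u/\delta$ touches $V$ from below at $w$, and $M_\varphi=0<m(a_\varphi)$.
This contradicts Lemma \ref{lem:std}(b). If $\alpha>0$, then for $x>w$,
\[
|\psi'(p(w))|\,\big(p(w)-p(x)\big)\le\psi(p(x))-\psi(p(w))\le\delta\big(V(x)-V(w)\big),
\]
because $\psi$ is convex and $N(x)\ge N(w)$. Hence
$\int_w^x(-p')\le p(w)-p(x)=O(x-w)$ as $x\downarrow w$. But $N(x)\to0$, so
\eqref{ae} forces $-p'(x)\to\infty$ as $x\downarrow w$ outside a null set. This is
again a contradiction.

\textbf{Step 2.} \emph{$V$ is $C^1$.} We use the usual test with steep parabolas. If
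$V'(w+)<\ell<V'(w-)$, then $V(w)+\ell(x-w)-\frac12n\ell(x-w)^2$ touches $V$ from
above at $w$, for every $n$. Since $\psi$ is nonincreasing, Lemma \ref{lem:std}(b)
gives $0<N(w)/\ell\le m(n)$. This fails for large $n$.

\textbf{Step 3.} \emph{$V$ is $C^2$.} By Steps 1 and 2 there is a $C^2$ function
$\Phi$ with $\Phi''=-V'\,m^{-1}(N/V')$. Lemma \ref{lem:std}(b) now says that
$\varphi''\ge\Phi''$ wherever $\varphi$ touches $V$ from above, and
$\varphi''\le\Phi''$ wherever it touches from below. Let $\chi$ be the chord of
$V-\Phi$ over an interval $[x,y]$. If $V-\Phi>\chi$ somewhere in $[x,y]$, then
$V-\Phi-\chi-\varepsilon(w-x)(y-w)$ has an interior maximum for small
$\varepsilon>0$. This yields a function touching $V$ from above with
$\varphi''=\Phi''-2\varepsilon$, which is impossible. The case $V-\Phi<\chi$ is
symmetric. Thus $V-\Phi$ is affine, and $V''=\Phi''$ is equation \eqref{hjb}.\done

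The next lemma is the core of the paper. We state it for a general function so that
it can be used again in Lemma \ref{lem:fit}.

\begin{lem}\label{lem:key}
Let $F\in C^3(0,\infty)$ satisfy $F'>0$, $F'(0+)=\infty$ and $F\asymp u$. Suppose that
$F$ is concave or that $\alpha\beta=0$. If $M'=-s\,a'$ for a positive function $s$,
then $a$ decreases strictly from $+\infty$ to $0$.
\end{lem}

\noindent\textbf{Proof.}
\textbf{Step 1.} Put $c=(\alpha/F')^{1/R}$ and $q=\beta w^{-R}/F'$. Since
$(1/F')'=a/F'$ and $\psi'(F')=-c$, we have
\begin{equation}\label{id}
M'=\delta+a(M-c)-q,\qquad c'=\frac{ac}{R},\qquad q'=\Big(a-\frac Rw\Big)q .
\end{equation}
At a zero of $a'$ we also have $M'=0$, and differentiating the first identity there
gives $M''=-D$, where
\[
D=ac'+q'=\frac{a^2c}{R}+\Big(a-\frac Rw\Big)q .
\]
At every point, \eqref{id} gives
\begin{equation}\label{D}
D'=\Big(\frac{2ac}{R}+q\Big)a'+\frac{a^3c}{R^2}
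+\Big[\Big(a-\frac Rw\Big)^2+\frac R{w^2}\Big]q .
\end{equation}

\textbf{Step 2.} Recall that $a=-(\log F')'$. As $F'(0+)=\infty$, the function $a$ is
not bounded above near $0$. If $a\le0$ on a half-line, then $F$ grows at least
linearly. If $a\ge\varepsilon>0$ on a half-line, then $F$ converges exponentially
fast to a finite limit. Both contradict $F\asymp u$. Therefore $a$ cannot be
nondecreasing near $0$ or near $\infty$, and if $a$ is decreasing, its limits are
$+\infty$ and $0$.

\textbf{Step 3.} Suppose that $a$ is not strictly decreasing. Then $a'\ge0$ on some
interval of positive length, which we take to be maximal. By Step 2 it is $[x,y]$
with $0<x<y<\infty$, and by maximality $a'(x)=a'(y)=0$. So $M'\le0$ on $[x,y]$, with
equality at both ends. Hence $M''(x)\le0\le M''(y)$, that is,
\[
D(x)\ge0\ge D(y).
\]
If $\beta>0$, then $q>0$, and $ac\ge0$ because $F$ is concave or $c=0$. So \eqref{D}
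gives $D'>0$ on $[x,y]$, a contradiction. If $\beta=0$, then $q=0$ and $c>0$, so
$D(y)\le0$ forces $a(y)=0$. Then \eqref{id} gives $M'(y)=\delta>0$, again a
contradiction.\done

\noindent\textbf{Proof of Proposition \ref{pr:main}.}
Since $V$ is $C^2$, the function $M$ is $C^1$. By \eqref{hjb}, $a=m^{-1}(M)$ is $C^1$
too. So $V$ is $C^3$, and $M'=m'(a)\,a'$ with $m'<0$. By Lemma \ref{lem:key}, $a$
decreases strictly from $+\infty$ to $0$. It takes the value $a_0$ at a single point
$W^*$, and $\{a\ge a_0\}=(0,W^*]$.\done

This completes the proof of the main theorem. The rest of this appendix concerns
Sections 4--6.

\begin{lem}\label{lem:fit}
Let $\alpha\beta=0$, and let $F\in C^2(0,\infty)$ satisfy $F'>0$, $F'(0+)=\infty$ and
$F\asymp u$. Suppose that, for some $b>0$, we have $aM=\kappa$ on $(0,b]$,
$a(b)=a_0$, and $F$ solves \eqref{ode:K} on $[b,\infty)$. Then $F=V$ and $b=W^*$.
\end{lem}

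\noindent\textbf{Proof.}
The function $M$ is $C^1$, and \eqref{ode:K} says that $M=\mu L-\frac12\sigma^2L^2a$.
So $a$ is $C^1$ on each side of $b$, and $M'=-sa'$ with $s=\kappa/a^2$ on the left and
$s=\frac12\sigma^2L^2$ on the right. These values agree at $b$, so $F$ is $C^3$. By
Lemma \ref{lem:key}, $a$ is strictly decreasing. Since $a(b)=a_0$, it follows that
$F$ solves the HJB equation on $(0,\infty)$.

We compare $F$ with $V$ after a small shift in wealth, a device used, for example, by
Davis and Norman (1990). Let $(F_1,F_2)$ be $(F,V)$ or $(V,F)$, and let
$\varepsilon,\eta>0$. The function $\Delta(w)=F_1(w)-F_2(w+\varepsilon)-\eta w$
increases near $0$ and tends to $-\infty$ at infinity, so it has a maximum at some
$z>0$. There $F_1'(z)=F_2'(z+\varepsilon)+\eta$ and $F_1''(z)\le F_2''(z+\varepsilon)$.
Subtract the two HJB equations. As $\psi$ is nonincreasing and $u$ is increasing, we
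get $\delta[F_1(z)-F_2(z+\varepsilon)]\le\mu L\eta$. Hence $\Delta\le\mu L\eta/\delta$
everywhere, and letting $\eta,\varepsilon\to0$ gives $F_1\le F_2$. Thus $F=V$, and
$a(b)=a_0$ gives $b=W^*$.\done

\noindent\textbf{Proof of Propositions \ref{pr:A} and \ref{pr:B}.}

\textbf{Step 1.} \emph{Change of variable.} Following Karatzas, Lehoczky, Sethi and
Shreve (1986) and Tian and Zhu (2020), let $G$ be the inverse of the increasing map
$w\mapsto g=V'(w)^{-1/R}$. Then $G(0+)=0$ and $a=R/(gG')$. In particular,
$gG'=\sigma^2RL/\mu$ at the threshold. On $\cal U$ we have $M=\kappa/a$, that is,
\begin{equation}\label{VG}
\delta V(G(g))=\beta u(G)+\alpha^{1/R}R\,u(g)+\frac\kappa R\,g^{1-R}G' .
\end{equation}
Differentiating in $g$ shows that, given \eqref{VG} and $G'>0$, the identity
$V'(G(g))=g^{-R}$ is equivalent to
\begin{equation}\label{G}
\frac\kappa R\,gG''=\big[\delta-\rho-\beta(g/G)^R\big]G'-\alpha^{1/R}R .
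\end{equation}

\textbf{Step 2.} \emph{Existence.} In Problem (A), equation \eqref{G} is linear, and
its solutions with $G(0+)=0$ are the functions $H$. For these, the right side of
\eqref{VG} equals $\delta J$. So (i) and (ii) hold with $C^*=V'(W^*)^{-1/R}$ and
$K=V$. In Problem (B), $V\asymp u$ and $a(W^*)=a_0$ give $V=K_{W^*}$ on
$[W^*,\infty)$, and Step 1 supplies $G$.

\textbf{Step 3.} \emph{Uniqueness.} Take any data with the stated properties. In
Problem (A) put $G=H$ and $\bar g=C^*$, and in Problem (B) put $K=K_b$.

We first check that $G'>0$ on $(0,\bar g]$ and $K'>0$ on $[b,\infty)$. In (A), $H'$
is monotone and is positive at $0$ and at $C^*$, while $K'>0$ is assumed. In (B), $G'$
solves a homogeneous linear first-order equation and is positive at $\bar g$, so it
is positive throughout. Also, $K'$ is positive at $b$ and, as $K\asymp u$, at
arbitrarily large points. At an interior local minimum of $K'$, the derivative of
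\eqref{ode:K} gives $\delta K'\ge u'>0$. Hence $K'>0$.

Now define $F$ on $(0,b]$ by \eqref{VG}, with $F$ in place of $V$. By Step 1,
$F'(G(g))=g^{-R}$. Therefore $F'(0+)=\infty$, $a_FM_F=\kappa$, $a_F(b)=a_0$,
$M_F(b)=\mu L/2$ and $F'(b)=K'(b)$. Since $M_K=\mu L-\frac12\sigma^2L^2a_K$,
\[
K(b)=F(b)\iff M_K(b)=\mu L/2\iff a_K(b)=a_0 .
\]
The first condition holds in (A), and the last holds in (B). In either case, extending
$F$ by $K$ gives a $C^2$ function, and Lemma \ref{lem:fit} yields $F=V$ and $b=W^*$.
In (A), this also fixes $C^*=V'(W^*)^{-1/R}$, and then $H(C^*)=W^*$ fixes $k$.\done

\noindent\textbf{Proof of Corollary \ref{cor}.}
The shape of $X^*$ follows from Proposition \ref{pr:main}. Scaling policies by $h>0$
gives $V(hw;hL)=h^{1-R}V(w;L)$, and hence $W^*(hL)=hW^*(L)$.

The feedback functions are locally Lipschitz on $(0,\infty)$. So the wealth equation
has a strong solution up to $\zeta=\lim\tau_n$, where $\tau_n$ is the exit time from
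$(1/n,n)$. Since $X^*$ is bounded and $c^*\ge0$, wealth tends to $0$ at $\zeta$ if
$\zeta<\infty$, and we keep it at $0$ afterwards. For the same reason,
$\E\sup_{s\le t}W_s=O(1+t)$. It\^o's formula and the HJB equation give
\[
V(w)=\E\int_0^{t\wedge\tau_n}e^{-\delta s}\{\alpha u(c^*(W_s))+\beta u(W_s)\}\,ds
+\E\big[e^{-\delta(t\wedge\tau_n)}V(W_{t\wedge\tau_n})\big].
\]
Let $n\to\infty$ and then $t\to\infty$. If $R<1$, the last term tends to $0$, because
$V(0+)=0$ and $V$ grows at most linearly. If $R>1$, both terms are nonpositive, so each
is at least $V(w)$. Since $V(0+)=-\infty$, Fatou's lemma then gives $\zeta=\infty$
almost surely. In both cases, monotone convergence shows that the policy earns at
least $V(w)$.\done

\section*{Appendix B. Standard Facts}
\renewcommand{\theequation}{B-\arabic{equation}}\setcounter{equation}{0}

The bounds below are those of Merton (1971), and part (b) is the usual viscosity
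property (Fleming and Soner, 2006). We include the proofs because $u$ is unbounded.
A function $\varphi$ \emph{touches $V$ from above at $w$} if it is $C^2$ near $w$,
$\varphi(w)=V(w)$, and $\varphi\ge V$ near $w$. Touching from below is defined likewise.

\begin{lem}\label{lem:std}
\begin{enumerate}
\item[(a)] The ratio $V/u$ lies between two positive constants on $(0,\infty)$. The
function $V$ is concave and strictly increasing, and $V'(0+)=\infty$.
\item[(b)] If $\varphi$ touches $V$ from above at $w>0$, then
$M_\varphi(w)\le m(a_\varphi(w))$. If it touches from below, then
$M_\varphi(w)\ge m(a_\varphi(w))$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
(a) For small $\varepsilon>0$, the policy $X=0$, $c=\varepsilon W$ earns
$(\alpha\varepsilon^{1-R}+\beta)u(w)/(\delta+\varepsilon(1-R))$. For an upper bound, let
$\xi_t=\exp(-\mu Z_t/\sigma-\kappa t)$. For every admissible policy,
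$\xi_tW_t+\int_0^t\xi_sc_s\,ds$ is a nonnegative local martingale, so its mean is at
most $w$. Since $\E\xi_t^{1-1/R}=e^{\rho t/R}$, H\"older's inequality (reversed if
$R>1$) gives
\[
\E u(W_t)\le e^{\rho t}u(w),\qquad
\E\int_0^\infty e^{-\delta t}u(c_t)\,dt\le\lambda^{-R}u(w).
\]
Thus $V\le\{\alpha\lambda^{-R}+\beta/(\delta-\rho)\}u$. Concavity holds because the
dynamics are linear, the constraints are convex and $u$ is concave. The two bounds
show that $V$ is neither eventually nonincreasing nor Lipschitz near $0$. With
concavity, this gives the remaining claims.

(b) Note that $\varphi'(w)>0$, since it lies between the one-sided derivatives of $V$.
Let $I\subset(0,\infty)$ be a compact interval with $w$ in its interior. Let $\tau$ be
the minimum of $h>0$ and the first time that $W$ reaches an endpoint of $I$. Then
\begin{equation}\label{dpp}
V(w)=\sup\ \E\Big[\int_0^\tau e^{-\delta t}\{\alpha u(c_t)+\beta u(W_t)\}\,dt
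+e^{-\delta\tau}V(W_\tau)\Big].
\end{equation}
The inequality $\le$ follows by conditioning on the Brownian path up to $\tau$, since
the continuation of an admissible policy is admissible for $W_\tau$. For $\ge$, round
$W_\tau$ down to a fine finite grid in $I$, and continue with a nearly optimal policy
for that grid point. The extra wealth preserves admissibility and does not lower the
payoff, and $V$ is uniformly continuous on $I$.

Suppose that $\varphi$ touches from below, and take $I$ so small that $\varphi\le V$
on $I$. Use constant controls $c>0$ and $X\in[0,L]$ up to $\tau$ in \eqref{dpp}, and
apply It\^o's formula to $\varphi$. Dividing by $h$ and letting $h\to0$ gives, at $w$,
\[
\delta\varphi\ge\alpha u(c)-c\varphi'+\mu X\varphi'+\tfrac12\sigma^2X^2\varphi''+\beta u .
\]
Taking the supremum over $c$ and $X$ gives $M_\varphi\ge m(a_\varphi)$.

Suppose that $\varphi$ touches from above and $M_\varphi(w)>m(a_\varphi(w))$. After
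adding $(x-w)^4$ to $\varphi$, we can choose $I$ and $\eta>0$ so that
$\varphi'\{M_\varphi-m(a_\varphi)\}\ge\eta$ and $\varphi\ge V$ on $I$, and
$\varphi\ge V+\eta$ at the endpoints of $I$. Take $h=1$. By It\^o's formula, every
expectation in \eqref{dpp} is at most
\[
\varphi(w)-\eta\,\E\Big[\int_0^\tau e^{-\delta t}dt+e^{-\delta\tau}1_{\{\tau<1\}}\Big]
\le V(w)-\eta e^{-\delta},
\]
which contradicts \eqref{dpp}.\done

\section*{References}
\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 0pt}
\item Arrow, K. J. (1965). \emph{Aspects of the Theory of Risk-Bearing}. Helsinki:
Yrj\"o Jahnsson Foundation.
\item Bian, B., S. Miao, and H. Zheng (2011). Smooth value functions for a class of
nonsmooth utility maximization problems. \emph{SIAM Journal on Financial Mathematics}
2. arXiv:1005.3956.
\item Borell, C. (2007). Monotonicity properties of optimal investment strategies for
log-Brownian asset prices. \emph{Mathematical Finance} 17, 143--153.
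\item Davis, M. H. A., and A. R. Norman (1990). Portfolio selection with transaction
costs. \emph{Mathematics of Operations Research} 15, 676--713.
\item Fleming, W. H., and H. M. Soner (2006). \emph{Controlled Markov Processes and
Viscosity Solutions}, 2nd ed. New York: Springer.
\item K\"allblad, S., and T. Zariphopoulou (2017). On the Black's equation for the risk
tolerance function. arXiv:1705.07472.
\item Karatzas, I., J. P. Lehoczky, S. P. Sethi, and S. E. Shreve (1986). Explicit
solution of a general consumption/investment problem. \emph{Mathematics of Operations
Research} 11, 261--294.
\item Merton, R. C. (1971). Optimum consumption and portfolio rules in a
continuous-time model. \emph{Journal of Economic Theory} 3, 373--413.
\item Strulovici, B., and M. Szydlowski (2015). On the smoothness of value functions
and the existence of optimal strategies in diffusion models. \emph{Journal of Economic
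Theory} 159, 1016--1055.
\item Tian, W., and Z. Zhu (2020). A portfolio choice problem under risk capacity
constraint. arXiv:2005.13741. Proposition numbers refer to the revised version.
\item Tian, W., and Z. Zhu (2022). Smoothness of the value function for optimal
consumption model with consumption-wealth utility and borrowing constraint.
arXiv:2210.01016.
\item Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model.
\emph{SIAM Journal on Control and Optimization} 49. arXiv:0805.0618.
\item Zariphopoulou, T. (1994). Consumption-investment models with constraints.
\emph{SIAM Journal on Control and Optimization} 32, 59--85.
\end{list}

\end{document}
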